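\documentclass[a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\PC}{\mathcal P}
\newcommand{\QC}{\mathcal Q}
\newcommand{\UC}{\mathcal U}
\newcommand{\VC}{\mathcal V}
\newcommand{\KC}{\mathcal K}
\newcommand{\WC}{\mathcal W}
\newcommand{\UA}{\mathbb U}
\newcommand{\UB}{\mathbf U}
\newcommand{\VB}{\mathbf V}
\newcommand{\Gc}{\Gamma_{\mathrm c}}
\newcommand{\Gp}{\Gamma_{\mathrm p}}
\newcommand{\Gq}{\Gamma_{\mathrm q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of non-improvability of full-memory strategies under compact constraints on the disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
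We consider minimization of the worst-case value of a continuous cost functional for an ordinary differential equation with a control and an unobserved disturbance, under the usual compactness, Lipschitz and growth assumptions. Serkov proved that full-memory strategies guarantee the same result as quasi-strategies if the disturbance is open-loop or ranges over an unknown $L_2$-compact set. We give a short proof that involves no identification of the disturbance. The controlling side keeps finitely many constant guesses, charges the guess in use for its prediction error, and passes the least charged guess to a nearly optimal quasi-strategy. The key estimate follows from the fact that the charges stay almost equal. We also give a short proof of asymptotic optimality for Serkov's original strategies.
\end{abstract}

\section{Introduction}

This note concerns a question from the theory of guaranteeing control \cite{KS,SC}: how much does the controlling side lose by observing the motion of a system but not the disturbance? The benchmark is the result guaranteed by quasi-strategies, which see the past and present values of the disturbance. If the Isaacs condition fails and the disturbance is arbitrary, the loss can be positive. It disappears when the disturbance is confined to an $L_2$-compact set, even an unknown one. This property is called non-improvability of full-memory strategies.

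In \cite{Kry} Kryazhimskii posed the problem and proved non-improvability for systems whose right-hand side is injective in the disturbance. In \cite{Ser13} this condition was weakened for continuous cost functionals, and in \cite[Theorem~2]{Ser14} Serkov removed it. Later work addressed implementation. In \cite{Ser14b} the strategy was simplified under additional assumptions on the system. In \cite{GS17} a control procedure with a guide was studied for a terminal cost, and in \cite{GS19} a strategy was proposed that can be computed in the linear-convex case. In \cite{GS21}, for a finite set of piecewise continuous disturbances satisfying a distinguishability assumption, a recovery procedure was used to convert non-anticipative strategies into full-memory ones.

The proof in \cite{Ser14} identifies the disturbance by a series of test controls on each time step. The identification is justified by means of Luzin's theorem, density points and quotients of the set of disturbance values. Its output drives a model of the system, which is steered by extremal shift towards a stable set of trajectories.

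The strategy in this note has no test controls, target set or extremal shift, and it works on any partition without thinning. It only needs a surrogate disturbance that explains the observed motion \emph{under the control actually applied}. A rule with finitely many counters produces one, and a quasi-strategy supplies the control. The whole analysis of the strategy is a counting argument (Lemma~\ref{lem:count}) and a passage to the limit (Lemma~\ref{lem:limit}). We also prove the converse inequality, which is stated without proof in \cite{Ser14}. The theorem in \cite{Ser14} asserts, in addition, that the particular strategies built there are asymptotically optimal. Section~\ref{sec:test} derives this assertion from Lemma~\ref{lem:limit} as well; the proof of non-improvability does not depend on that section.

Several ideas are borrowed. Comparison with a motion driven by a surrogate disturbance comes from dynamical inversion \cite{OK} and is used in \cite{Ser14}. Combining a recovered disturbance with a given non-anticipative strategy occurs in \cite{GS21}. Choosing among candidate models by accumulated prediction error is the principle of supervisory adaptive control \cite{MMG,HLM}, although here only the candidate in use is charged. Ignoring small errors is the dead zone of adaptive control \cite{PN}, and the balance of the counters is the observation behind greedy scheduling \cite{Gra}. The proofs of Theorems~\ref{th:lower} and~\ref{th:test} use Krasovskii's extremal shift \cite{KS}.

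\section{Definitions}

The setting is that of \cite{Ser14}. The system is
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t),u(t),v(t)),\quad t\in T=[t_0,\vartheta],\qquad x(t_0)=z\in G_0 .
\end{equation}
The sets $G_0\subset\R^n$, $\PC\subset\R^p$, $\QC\subset\R^q$ are nonempty and compact. The function $f:T\times\R^n\times\PC\times\QC\to\R^n$ is continuous, is locally Lipschitz in $x$ uniformly in the other arguments, and satisfies $\|f(t,x,u,v)\|\le K(1+\|x\|)$. We write $\UC$ and $\VC$ for the sets of Lebesgue measurable \emph{controls} $T\to\PC$ and \emph{disturbances} $T\to\QC$, and $x(\cdot,z,u,v)$ for the solution of \eqref{sys}. The \emph{cost functional} $\gamma:C(T;\R^n)\to\R$ is continuous. These assumptions hold throughout.

A \emph{partition} $\Delta$ is a sequence $t_0=\tau_0<\dots<\tau_{n_\Delta}=\vartheta$. Its \emph{steps} are the intervals $I_i=[\tau_i,\tau_{i+1})$, of lengths $h_i$, and $D(\Delta)=\max_i h_i$. A \emph{full-memory feedback} $\UB^\Delta$ is a family of maps
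\[
\UB^\Delta_i:C([t_0,\tau_i];\R^n)\to\UC|_{I_i},\qquad 0\le i<n_\Delta .
\]
Given $z\in G_0$ and $v\in\VC$, it generates the motion $x=x(\cdot,z,\UB^\Delta,v)$ whose control on $I_i$ is $\UB^\Delta_i(x|_{[t_0,\tau_i]})$. A \emph{full-memory strategy} $\UA=(\UB^\Delta)_\Delta$ consists of one feedback for each partition.

For $\VB\subseteq\VC$ let $X(z_0,\UA,\VB)$ be the set of uniform limits of sequences $x(\cdot,z_k,\UB^{\Delta_k},v_k)$ with $z_k\in G_0$, $z_k\to z_0$, $D(\Delta_k)\to0$ and $v_k\in\VB$. The \emph{guaranteed results} of $\UA$ against $L_2$-compactly constrained and against open-loop disturbances are
\begin{align*}
\Gc(z_0,\UA)&=\sup\{\gamma(x): x\in X(z_0,\UA,\VB),\ \VB\subseteq\VC\text{ compact in }L_2\},\\
\Gp(z_0,\UA)&=\sup\{\gamma(x): x\in X(z_0,\UA,\{v\}),\ v\in\VC\}.
\end{align*}
Their infima over all full-memory strategies are denoted by $\Gc(z_0)$ and $\Gp(z_0)$.

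A map from $\VC$ to functions on $T$ is \emph{non-anticipative} if, for every $\tau\in T$, disturbances that agree on $[t_0,\tau]$ have images that agree on $[t_0,\tau]$. A \emph{quasi-strategy} is a non-anticipative map $\alpha:\VC\to\UC$. We put
\[
\Gq(z,\alpha)=\sup_{v\in\VC}\gamma\bigl(x(\cdot,z,\alpha(v),v)\bigr),\qquad \Gq(z)=\inf_\alpha\Gq(z,\alpha).
\]

\begin{theorem}\label{th:lower}
For every $z_0\in G_0$ we have $\Gq(z_0)\le\Gp(z_0)\le\Gc(z_0)$.
\end{theorem}

The proof is in Section~\ref{sec:lower}.

Let $\KC$ be the closure in $C(T;\R^n)$ of the set of all solutions of \eqref{sys}. It is compact by the growth condition and the Arzel\`a--Ascoli theorem. Let $\omega$ be the modulus of continuity of $\gamma$ on $\KC$. Put $G=T\times B$, where $B$ is a closed ball containing the values of all functions in $\KC$. Let $\varkappa$ be a bound for $\|f\|$ and $L$ a Lipschitz constant of $f$ in $x$, both on $G\times\PC\times\QC$. Write $|T|=\vartheta-t_0$ and $\Lambda=\exp(L|T|)$.

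By Gronwall's inequality, for all $x\in\KC$, $z\in G_0$, $u\in\UC$ and $v\in\VC$,
\begin{equation}\label{gronwall}
\|x-x(\cdot,z,u,v)\|_C\le\Lambda\max_{t\in T}\Bigl\|x(t)-z-\int_{t_0}^t f(s,x(s),u(s),v(s))\,ds\Bigr\|.
\end{equation}
In particular, solutions with the same $u,v$ and with initial states $z,z'$ differ by at most $\Lambda\|z-z'\|$. Hence $|\Gq(z)-\Gq(z')|\le\omega(\Lambda\|z-z'\|)$, and $\Gq$ is continuous.

We compare disturbance values by the continuous pseudometric
\[
\rho(a,b)=\max_{(t,x)\in G,\ u\in\PC}\|f(t,x,u,a)-f(t,x,u,b)\|\le2\varkappa,\qquad a,b\in\QC,
\]
and abbreviate $\int_J\rho(v(s),\hat v(s))\,ds$ to $\int_J\rho(v,\hat v)$. Finally, $\VC_m$ is the set of those $\hat v\in\VC$ for which $T$ splits into $m$ intervals with $\hat v$ constant on each.

\section{Non-improvability of full-memory strategies}\label{sec:main}

Fix $\eps>0$. Choose \emph{guesses} $a_1,\dots,a_N\in\QC$ such that $\min_j\rho(b,a_j)\le\eps$ for every $b\in\QC$. For each $z\in G_0$ choose a quasi-strategy $\alpha_z$ with
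\[
\Gq(z,\alpha_z)\le\Gq(z)+\eps .
\]
On each step the controlling side acts as if one of the guesses were the true disturbance. It then compares the observed displacement with the predicted one and charges that guess for any error above a tolerance.

Formally, let $\Delta$ be a partition and let $z=x(t_0)$ be the observed initial state. Introduce counters $S_1,\dots,S_N$, initially zero. For $i=0,\dots,n_\Delta-1$ proceed as follows.
\begin{enumerate}
\item At time $\tau_i$ let $j_i$ be the first index of a smallest counter. Set $\bar v=a_{j_i}$ on $I_i$.
\item On $I_i$ apply the control $u=\alpha_z(\bar v)$.
\item At time $\tau_{i+1}$ compute
\[
r_i=\Bigl\|x(\tau_{i+1})-x(\tau_i)-\int_{I_i}f(s,x(s),u(s),a_{j_i})\,ds\Bigr\|
\]
and add $\max\{r_i-\eps h_i,0\}$ to $S_{j_i}$. Leave the other counters unchanged.
\end{enumerate}
Rule~2 makes sense because $\bar v|_{[t_0,\tau_{i+1})}$ is known at time $\tau_i$ and, by non-anticipativity, determines $\alpha_z(\bar v)|_{[t_0,\tau_{i+1})}$. By induction, the counters at time $\tau_i$ and the control on $I_i$ are functions of the history $x|_{[t_0,\tau_i]}$ alone. They are defined for every continuous history starting in $G_0$; to other histories we assign a constant control. So the rules define a full-memory strategy, which we denote by $\UA^*_\eps$. It depends neither on $z_0$ nor on the constraint $\VB$.

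\begin{theorem}\label{th:main}
For all $z_0\in G_0$ and $\eps>0$,
\begin{equation}\label{bound}
\Gc(z_0,\UA^*_\eps)\le\Gq(z_0)+\eps+\omega(\Lambda|T|\eps).
\end{equation}
Consequently, $\limsup_{\eps\to0}\Gc(z_0,\UA^*_\eps)\le\Gq(z_0)$ and
\begin{equation}\label{equal}
\Gp(z_0)=\Gc(z_0)=\Gq(z_0).
\end{equation}
\end{theorem}

\begin{example}
Let $\dot x=uv$, $x(0)=0$, $T=[0,1]$, $\PC=\QC=\{-1,1\}$ and $\gamma(x)=x(1)$. The quasi-strategy $\alpha(v)=-v$ attains $\Gq(0)=-1$. Take $\eps<2$, the guesses $\pm1$, equal steps of length $h$, and a disturbance that is constant on each step. Then the rules keep a correct guess and reverse a wrong one, so $x(1)\le-1+2mh$ for $v\in\VC_m$. A disturbance that alternates on every step can make all guesses wrong and give $x(1)=1$. As $h\to0$, such disturbances leave every $L_2$-compact set.
\end{example}

\section{Proofs of Theorems \ref{th:lower} and \ref{th:main}}

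\begin{lemma}\label{lem:count}
Let $x$ be the motion generated by $\UA^*_\eps$ for a partition $\Delta$, an initial state $z\in G_0$ and a disturbance $v\in\VC$. Let $y=x(\cdot,z,\alpha_z(\bar v),\bar v)$, where $\bar v$ is given by rule~1 and $\bar v(\vartheta)=a_1$. Then for all $m\ge1$ and $\hat v\in\VC_m$,
\[
\|x-y\|_C\le\Lambda\Bigl(\eps|T|+N\int_T\rho(v,\hat v)+6\varkappa NmD(\Delta)\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\delta=2\varkappa D(\Delta)$. By \eqref{sys},
\begin{equation}\label{resid}
r_i\le\int_{I_i}\rho(v(s),a_{j_i})\,ds\le\delta .
\end{equation}
Each step raises only a smallest counter, and raises it by at most $\delta$. By induction, any two counters always differ by at most $\delta$. Therefore \emph{over any block of consecutive steps the gains of any two counters differ by at most $2\delta$}.

Let $J$ be one of the $m$ intervals on which $\hat v$ is constant, and choose $l$ with $\rho(\hat v,a_l)\le\eps$ on $J$. The steps contained in $J$ form a block. On those of them with $j_i=l$, \eqref{resid} gives $r_i-\eps h_i\le\int_{I_i}\rho(v,\hat v)$. So $S_l$ gains at most $\int_J\rho(v,\hat v)$ over the block, and all the counters together gain at most
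\[
N\Bigl(\int_J\rho(v,\hat v)+2\delta\Bigr).
\]
At most $m-1$ steps are contained in none of the intervals $J$, and each of them adds at most $\delta$. Since $r_i$ exceeds the charge for step $i$ by at most $\eps h_i$, we obtain
\[
\sum_i r_i\le\eps|T|+N\int_T\rho(v,\hat v)+2Nm\delta+(m-1)\delta .
\]
For every $t\in T$, splitting $[t_0,t]$ into whole steps and a remainder gives
\[
\Bigl\|x(t)-z-\int_{t_0}^t f\bigl(s,x(s),\alpha_z(\bar v)(s),\bar v(s)\bigr)\,ds\Bigr\|\le\sum_i r_i+\delta .
\]
Now apply \eqref{gronwall} and use $(2N+1)m\delta\le6\varkappa NmD(\Delta)$.
\end{proof}

The compactness of the constraint on the disturbance is used only in the next lemma.

\begin{lemma}\label{lem:limit}
Let $\UA$ be a full-memory strategy and let $\eps,\eta,c,D_0>0$. Suppose that, whenever $D(\Delta)\le D_0$, $z\in G_0$ and $v\in\VC$, there is $y\in\KC$ such that $\gamma(y)\le\Gq(z)+\eps$ and
\[
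\|x(\cdot,z,\UB^\Delta,v)-y\|_C\le\eta+c\Bigl(\int_T\rho(v,\hat v)+mD(\Delta)\Bigr)
\]
for all $m\ge1$ and $\hat v\in\VC_m$. Then $\Gc(z_0,\UA)\le\Gq(z_0)+\eps+\omega(\eta)$ for all $z_0\in G_0$.
\end{lemma}

\begin{proof}
Let $x_0=\lim x(\cdot,z_k,\UB^{\Delta_k},v_k)$, where $z_k\to z_0$, $D(\Delta_k)\to0$, and the $v_k$ lie in an $L_2$-compact subset of $\VC$. For large $k$ let $y_k$ be given by the hypothesis. Along a subsequence, $y_k\to y_0$ in $\KC$ and $v_k\to v_0\in\VC$ almost everywhere. Continuity of $\gamma$ and $\Gq$ gives $\gamma(y_0)\le\Gq(z_0)+\eps$. For each fixed step function $\hat v\in\VC$, dominated convergence gives
\[
\|x_0-y_0\|_C\le\eta+c\int_T\rho(v_0,\hat v).
\]
The function $v_0$ is an almost everywhere limit of step functions. These can be taken $\QC$-valued, since replacing each value by a nearest point of $\QC$ at most doubles the error. So the last integral can be made arbitrarily small. Thus $\|x_0-y_0\|_C\le\eta$, and $\gamma(x_0)\le\gamma(y_0)+\omega(\eta)$.
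\end{proof}

\subsection{The proof of Theorem \ref{th:main}}

The motion $y$ in Lemma~\ref{lem:count} is generated by $\alpha_z$, so $\gamma(y)\le\Gq(z)+\eps$. Hence Lemma~\ref{lem:limit} applies with $\eta=\Lambda|T|\eps$ and yields \eqref{bound}. Letting $\eps\to0$ we get $\Gc(z_0)\le\Gq(z_0)$. Together with Theorem~\ref{th:lower}, this gives \eqref{equal}.\qed

\subsection{The proof of Theorem \ref{th:lower}}\label{sec:lower}

Singletons are compact, so $\Gp\le\Gc$. To prove $\Gq\le\Gp$, fix a strategy $\UA$ and partitions $\Delta_k$ with $D(\Delta_k)\to0$. The maps $v\mapsto x(\cdot,z_0,\UB^{\Delta_k},v)$ are non-anticipative. By Tychonoff's theorem this sequence has a cluster point $v\mapsto\xi_v$ in $\KC^{\VC}$. The cluster point is non-anticipative, because that condition is closed in the product topology. Each $\xi_v$ is the limit of a subsequence of $x(\cdot,z_0,\UB^{\Delta_k},v)$, so $\gamma(\xi_v)\le\Gp(z_0,\UA)$. It remains to follow $\xi_v$ by a quasi-strategy.

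Fix a Borel selection
\[
\pi(t,x,a,e)\in\argmin_{u\in\PC}\langle e,f(t,x,u,a)\rangle,\qquad (t,x,a,e)\in G\times\QC\times\R^n,
\]
for instance the lexicographically least minimizer. Fix a partition $\Delta$. For $v\in\VC$ define $u$ and $e$ step by step by
\begin{gather*}
u(t)=\pi\bigl(t,\xi_v(t),v(t),e(\tau_i)\bigr),\quad t\in I_i,\\
e(t)=z_0+\int_{t_0}^t f(s,\xi_v(s),u(s),v(s))\,ds-\xi_v(t),
\end{gather*}
and give $u(\vartheta)$ a fixed value. The map $v\mapsto u$ is a quasi-strategy.

Let $u_k$ be the controls of the motions that converge to $\xi_v$. By the Lipschitz condition, for $t\in[\tau_i,\tau_{i+1}]$,
\[
\xi_v(t)-\xi_v(\tau_i)=\lim_k\int_{\tau_i}^t f(s,\xi_v(s),u_k(s),v(s))\,ds .
\]
The choice of $u$ therefore gives $\langle e(\tau_i),e(t)-e(\tau_i)\rangle\le0$, whence
\[
\|e(t)\|^2\le\|e(\tau_i)\|^2+4\varkappa^2h_i^2 .
\]
As $e(t_0)=0$, summation yields $\|e\|_C^2\le4\varkappa^2|T|D(\Delta)$ for every $v$. By \eqref{gronwall} with $x=\xi_v$,
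\[
\Gq(z_0)\le\Gp(z_0,\UA)+\omega\bigl(2\varkappa\Lambda\sqrt{|T|D(\Delta)}\bigr).
\]
Let $D(\Delta)\to0$ and take the infimum over $\UA$.\qed

\section{Asymptotic optimality of the strategies with test controls}\label{sec:test}

Non-improvability is now proved. To cover the remaining assertion of \cite[Theorem~2]{Ser14}, we check that the strategies $\UA_\eps$ of that paper also satisfy the hypothesis of Lemma~\ref{lem:limit}. We first recall their definition.

For $z\in G_0$ the target set $\WC(z)$ consists of the uniform limits of sequences $x(\cdot,z,\alpha_k(v_k),v_k)$, where $v_k\in\VC$ and the quasi-strategies $\alpha_k$ satisfy $\Gq(z,\alpha_k)\to\Gq(z)$. Equivalently, it is the intersection over $\delta>0$ of the closures of the sets of motions of $\delta$-optimal quasi-strategies. So it is a nonempty compact subset of $\KC$, and $\gamma\le\Gq(z)$ on it.

Fix $\eps\in(0,1)$ and an $\eps$-net $u^\eps_1,\dots,u^\eps_M$ in $\PC$. The given partition is first thinned so that its mesh at most triples and $D\le3h_*$. Here $D$ is the new mesh and $h_*$ is the least length of a new step other than the last. (For example, keep the endpoints and each point whose distance from the previously kept one is at least the old mesh.) Below, $\tau_i$, $I_i$, $h_i$ and $n_\Delta$ refer to the thinned partition.

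For $1\le i<n_\Delta$ the interval $[\tau_i-\eps h_*,\tau_i)\subset I_{i-1}$ is cut into $M$ \emph{test intervals} of length $\ell=\eps h_*/M$. On the $j$th of them the control is $u^\eps_j$, and $d_{ij}$ denotes the mean velocity of the motion $x$ there. Outside the test intervals the control is $\bar u$. The functions $\bar u,\bar v$ take constant values $\bar u_i,\bar v_i$ on $I_i$ and drive the model $y=x(\cdot,z,\bar u,\bar v)$, where $z=x(t_0)$. The values $\bar u_0,\bar v_0$ are arbitrary, and for $i\ge1$
\begin{gather}
\bar v_i\in\argmin_{a\in\QC}E_i(a),\qquad E_i(a)=\max_j\|d_{ij}-f(\tau_i,x(\tau_i),u^\eps_j,a)\|,\label{ident}\\
\bar u_i\in\argmin_{u\in\PC}\langle y(\tau_i)-w_i(\tau_i),f(\tau_i,y(\tau_i),u,\bar v_i)\rangle .\label{shift}
\end{gather}
Here $w_i$, for $0\le i\le n_\Delta$, is an element of $\WC(z)$ nearest to $y$ in the norm of $C([t_0,\tau_i];\R^n)$.

Let $\mu(\delta)$ be the maximum of $\|f(t,x,u,a)-f(t',x',u',a)\|$ over arguments in $G\times\PC\times\QC$ with $|t-t'|\le\delta$, $\|x-x'\|\le\varkappa\delta$ and $\|u-u'\|\le\delta$. Then $\mu(\delta)\to0$ as $\delta\to0$.

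\begin{theorem}\label{th:test}
For every $z_0\in G_0$ we have $\limsup_{\eps\to0}\Gc(z_0,\UA_\eps)\le\Gq(z_0)$.
\end{theorem}

\begin{proof}
1. \emph{The cost of the model.} Put $\sigma_i=\max_{t\le\tau_i}\|y(t)-w_i(t)\|$. Since $\sigma_0=0$, \eqref{shift} also holds for $i=0$. Fix $i<n_\Delta$ and let $e=y(\tau_i)-w_i(\tau_i)$.

Write $w_i=\lim x(\cdot,z,\alpha_k(v_k),v_k)$ as in the definition of $\WC(z)$. Replace $v_k$ by $\bar v_i$ on $(\tau_i,\vartheta]$, and let $\zeta_k$ be the motion that $\alpha_k$ generates against this new disturbance. Along a subsequence $\zeta_k\to\zeta\in\WC(z)$, and $\zeta=w_i$ on $[t_0,\tau_i]$ by non-anticipativity. By \eqref{shift}, almost everywhere on $I_i$,
\[
\langle e,\dot y-\dot\zeta_k\rangle\le\|e\|\bigl(2\mu(D)+L\|y(\tau_i)-\zeta_k(\tau_i)\|\bigr).
\]
Integrating and letting $k\to\infty$, we find for $t\in[\tau_i,\tau_{i+1}]$
\[
\|y(t)-\zeta(t)\|^2\le\|e\|^2+2h_i\|e\|\bigl(2\mu(D)+L\|e\|\bigr)+4\varkappa^2h_i^2 .
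\]
Now $\|e\|\le\sigma_i$, and $\zeta$ is a competitor in the definition of $w_{i+1}$. Hence
\[
\sigma_{i+1}^2\le\bigl(1+2(L+1)h_i\bigr)\sigma_i^2+h_i\bigl(2\mu(D)^2+4\varkappa^2D\bigr),
\]
and so
\[
\sigma_{n_\Delta}^2\le|T|\exp\bigl(2(L+1)|T|\bigr)\bigl(2\mu(D)^2+4\varkappa^2D\bigr).
\]
It follows that $\gamma(y)\le\Gq(z)+\omega(\sigma_{n_\Delta})\le\Gq(z)+\eps$ for all small $D$, uniformly in $z$ and $v$.

2. \emph{The distance to the model.} Let $D\le\eps$ and $\hat v\in\VC_m$. For all but at most $2m$ indices $i$, we have $i\ge1$ and $\hat v$ takes a single value $b$ on $I_{i-1}\cup I_i$. For such $i$, \eqref{sys} and \eqref{ident} give
\[
E_i(\bar v_i)\le E_i(b)\le\mu(\eps)+\ell^{-1}\int_{I_{i-1}}\rho(v,\hat v).
\]
For each $j$ the vectors $f(\tau_i,x(\tau_i),u^\eps_j,b)$ and $f(\tau_i,x(\tau_i),u^\eps_j,\bar v_i)$ thus differ by at most $2E_i(b)$. Take $u^\eps_j$ within $\eps$ of $\bar u_i$. Then, for almost all $t\in I_i$ outside the test intervals,
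\[
\|\dot x(t)-f(t,x(t),\bar u(t),\bar v(t))\|\le\rho(v(t),\hat v(t))+2\mu(\eps)+2E_i(b).
\]
The test intervals and the exceptional steps have total length at most $\eps|T|+2mD$, and on them the left side is at most $2\varkappa$. Integrating over $T$ and using $h_i/\ell\le3M/\eps$ and \eqref{gronwall}, we get
\[
\|x-y\|_C\le\eta_\eps+\Lambda\Bigl(1+\frac{6M}{\eps}\Bigr)\int_T\rho(v,\hat v)+4\Lambda\varkappa mD,
\]
where $\eta_\eps=\Lambda|T|\bigl(4\mu(\eps)+2\varkappa\eps\bigr)$.

Since $D$ is at most three times the original mesh, Lemma~\ref{lem:limit} applies. It gives $\Gc(z_0,\UA_\eps)\le\Gq(z_0)+\eps+\omega(\eta_\eps)$, and $\eta_\eps\to0$ as $\eps\to0$.
\end{proof}

\begin{remark}
Theorem~\ref{th:test} and the equalities \eqref{equal} are the two assertions of \cite[Theorem~2]{Ser14}. Both $\UA_\eps$ and $\UA^*_\eps$ are built from nearly optimal quasi-strategies, and we do not address how to compute these.
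\end{remark}

\begin{thebibliography}{99}

\bibitem{KS}
N.~N. Krasovskii and A.~I. Subbotin.
\newblock {\em Game-Theoretical Control Problems}.
\newblock Springer, New York, 1988.

\bibitem{SC}
A.~I. Subbotin and A.~G. Chentsov.
\newblock {\em Optimization of Guarantee in Control Problems}.
\newblock Nauka, Moscow, 1981 (in Russian).

\bibitem{Kry}
A.~V. Kryazhimskii.
\newblock The problem of optimization of the ensured result: unimprovability of full-memory strategies.
\newblock In {\em Constantin Carath\'eodory: An International Tribute}, pages 636--675. World Scientific, 1991.

\bibitem{Ser13}
D.~A. Serkov.
\newblock Optimization of guaranteed results under functional restrictions on the dynamic disturbance.
\newblock {\em Doklady Mathematics}, 87(3):310--313, 2013.

\bibitem{Ser14}
D.~A. Serkov.
\newblock On non-improvability of full-memory strategies in problems of optimization of the guaranteed result.
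\newblock arXiv:1408.0919, 2014. Russian version: {\em Trudy Inst. Mat. i Mekh. UrO RAN}, 20(3):204--217, 2014.

\bibitem{Ser14b}
D.~A. Serkov.
\newblock Guaranteed control design under $L_p$-compact constraints on the disturbance.
\newblock arXiv:1408.6372, 2014.

\bibitem{GS17}
M.~I. Gomoyunov and D.~A. Serkov.
\newblock Control with a guide in the guarantee optimization problem under functional constraints on the disturbance.
\newblock {\em Trudy Inst. Mat. i Mekh. UrO RAN}, 23(3):82--94, 2017 (in Russian).

\bibitem{GS19}
M.~I. Gomoyunov and D.~A. Serkov.
\newblock On a solution of a guarantee optimization problem under a functional constraint on the disturbance.
\newblock {\em Dynamic Games and Applications}, 9, 2019. doi:10.1007/s13235-018-0279-1.

\bibitem{GS21}
M.~I. Gomoyunov and D.~A. Serkov.
\newblock On guarantee optimization in control problem with finite set of disturbances.
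\newblock {\em Vestn. Udmurtsk. Univ. Mat. Mekh. Komp. Nauki}, 31(4):613--628, 2021.

\bibitem{OK}
Yu.~S. Osipov and A.~V. Kryazhimskii.
\newblock {\em Inverse Problems for Ordinary Differential Equations: Dynamical Solutions}.
\newblock Gordon and Breach, London, 1995.

\bibitem{MMG}
A.~S. Morse, D.~Q. Mayne and G.~C. Goodwin.
\newblock Applications of hysteresis switching in parameter adaptive control.
\newblock {\em IEEE Trans. Automat. Control}, 37(9):1343--1354, 1992.

\bibitem{HLM}
J.~P. Hespanha, D.~Liberzon and A.~S. Morse.
\newblock Overcoming the limitations of adaptive control by means of logic-based switching.
\newblock {\em Systems \& Control Letters}, 49(1):49--65, 2003.

\bibitem{PN}
B.~B. Peterson and K.~S. Narendra.
\newblock Bounded error adaptive control.
\newblock {\em IEEE Trans. Automat. Control}, 27(6):1161--1168, 1982.

\bibitem{Gra}
R.~L. Graham.
\newblock Bounds for certain multiprocessing anomalies.
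\newblock {\em Bell System Technical Journal}, 45(9):1563--1581, 1966.

\end{thebibliography}

\end{document}
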